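\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{The Parallel Galton Watson Process\\ as a Gambler's Ruin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bodini, Coti and David generate random binary trees in parallel, with a
threshold $t$ that decides when a thread gives work away. We give a short
elementary proof of their complexity results, based on cutting the execution
into independent gambler's ruin games. For a uniform tree with $n$ nodes and
any fixed $t$, with unlimited processors and free spawning, the rescaled
running time has a Theta limit law and the mean time is asymptotic to
$t\sqrt{2\pi n}$, which corrects the published constants. The lifetime of
the first thread has an explicit limit law of mean $(13t^2-1)/3$. For $t=1$
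we use the model analyzed by these authors, which differs from their
pseudocode. The proofs need no complex analysis, no Brownian limit and no
earlier result on the height of trees.
\end{abstract}

\section{Introduction}

In the critical binary Galton-Watson process, each node has zero or two
children according to a fair bit. Given that it has $n$ nodes, the resulting
tree is a uniform plane binary tree. Bodini, Coti and David~\cite{BCD}
proposed to share its generation among threads, each of which passes $t$
nodes to a new thread whenever it has accumulated enough of them. A different
rule, based on a budget of steps, was analyzed by Avis and Devroye~\cite{AD}.

The result announced in the introduction of~\cite{BCD} is an average parallel
time of order $\sqrt n$. Its precise form is a Theta limit law for $t=1,2$
(Theorems 2 and 3 there), next to a similar law for the peak load
(Theorem~1). Most of the analysis, however, goes into the lifetime of the
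first thread for $t=1,2,4$ (Theorems 4 to 6). Either group can be regarded as
the main theorem, so we prove both.

In~\cite{BCD}, the running time is obtained by quoting the law of the height
of a binary tree. That law follows from the iteration of a quadratic map in
the complex plane~\cite{FO}, or from the convergence of the tree to a
Brownian excursion~\cite{Aldous}. The approach closest to ours is that of
Marckert and Mokkadem~\cite{MM} (see also~\cite{Marckert} for binary trees),
who show that the depth of a node is nearly proportional to the size of the
depth-first stack. Moment or tail bounds then give the convergence of
means~\cite{DM,ADJ}. We borrow this comparison. We also borrow the device,
used for instance in~\cite{ADJ}, of taking a first moment over the branches
of the unconditioned tree and paying a factor $n^{3/2}$ for the conditioning.
The simplification is that a single geometric series bounds the error by a
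small fraction of the running time itself. This gives the law and the mean
together, without a limit theorem for processes or a separate tail bound for
the height.

For the lifetime, \cite{BCD} writes a new combinatorial specification for
each threshold, solves it, and applies singularity analysis and L\'evy's
continuity theorem. The computation for $t=4$ is omitted there, and
thresholds above $8$ are described as intractable by hand. We replace these
steps by one ratio of binomial coefficients and a second geometric series,
for all $t$ at once. The ratio expresses the classical size-biasing of large
conditioned trees~\cite{Kennedy,LPP}, which we check directly.

Section~\ref{sec:alg} recalls the algorithm and cuts it into rounds.
Section~\ref{sec:an} treats the peak load, the running time and the lifetime.
Beyond calculus and basic probability, the only result used without proof is
the ballot formula.

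\section{Algorithms}\label{sec:alg}

A thread holds some pending nodes, whose number is its \emph{load}. The first
thread starts with the root. In one \emph{step}, a thread removes a pending
node and draws a fair bit. If the bit is $1$, the node receives two children,
which become pending. The load thus moves by $\pm1$. We study the following
rule, for a fixed integer $t\ge1$:
\begin{quote}
\emph{At load $0$ the thread halts. At load $2t$ it immediately hands $t$
nodes over to a new thread.}
\end{quote}
Nodes are selected by any deterministic discipline local to the thread, such
as a stack or a queue.

For $t\ge2$, Algorithm~3 of~\cite{BCD} obeys this rule. That algorithm keeps
two lists, and pops from the second unless it is empty. It pushes children on
the first list if this list has fewer than $t$ nodes, and on the second
otherwise. It gives the second list away as soon as this list has at least
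$t$ nodes. By induction, the sizes of the lists between steps are $(i,0)$
with $i\le t+1$, or $(t,j)$ with $0<j<t$. A handover therefore occurs exactly
when the total reaches $2t$, and the sizes are then $(t,t)$.

For $t=1$, the analysis in~\cite{BCD} lets a thread keep one child and give
away the other, which is again our rule. (Read literally, the pseudocode
would give away two nodes at a time. The theorems of~\cite{BCD} do not
concern that variant, and neither do ours.)

\subsection{Rounds}

Cut the life of each thread at its handovers, and call the pieces
\emph{rounds}. In a round, the load is a simple random walk stopped at $0$ or
$2t$. The initial round, labeled by the empty word $\varnothing$, starts
from~$1$. If round $w$ ends at $2t$, it is followed by two independent rounds
starting from $t$: round $wa$ in the same thread and round $wb$ in the new
one. The rounds thus form a binary tree, labeled by words on $\{a,b\}$.

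Let $\sigma_w\ge1$ be the number of steps of round $w$. It has an exponential
tail, because the load cannot survive $2t$ consecutive zero bits. For
$w\ne\varnothing$ the walk starts in the middle of its interval. By
reflection, \emph{it ends at $2t$ with probability $1/2$, independently of
its duration}. We write $\sigma$ for the duration of such a round.

\section{Complexity Analysis}\label{sec:an}

Throughout, $n$ is odd and $\ell=(n+1)/2$ is the number of leaves of a tree
with $n$ nodes. The symbols $\Prob,\E$ refer to the unconditioned process,
and $\Prob_n,\E_n$ to the process conditioned on producing $n$ nodes.
Constants may depend on $t$.

We need two textbook facts on paths with steps
$\pm1$~\cite[Chapters III and XIV]{Feller}. Explore a forest of $r$ binary
trees one node at a time, choosing the next pending node by any rule that
depends only on the past. Recording the number of pending nodes gives a
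bijection between such forests with $N$ nodes and paths from $r$ that first
hit $0$ at time $N$. Let $T=z+zT^2$ be the generating function of binary
trees. The \emph{ballot formula} counts these paths: for $N\ge1$ and
$N\equiv r \pmod 2$,
\begin{equation}\label{eq:ballot}
f(N,r):=[z^N]T^r=\frac rN\binom{N}{(N+r)/2}.
\end{equation}
In particular, by Stirling's formula, for some $c>0$,
\begin{equation}\label{eq:size}
\Prob(n\text{ nodes})=2^{-n}f(n,1)\ge c\,n^{-3/2}.
\end{equation}

Next, for $h\ge1$ and $0\le x\le h$, let $A_{x,h}(z)$ count by length the
paths from $x$ that reach $h$ before $0$ and are stopped there. Cutting a
path from $x$ to $0$ at its first visit to $\{0,h\}$ gives
$T^x=A_{h-x,h}+A_{x,h}T^h$. Together with the same equation for $h-x$, this
yields the \emph{ruin formula}
\begin{equation}\label{eq:ruin}
A_{x,h}=\frac{T^{-x}-T^{x}}{T^{-h}-T^{h}}.
\end{equation}
Put $u=1/\cosh\theta$ with $\theta>0$. Since $T+1/T=1/z$, we have
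$T(u/2)=e^{-\theta}$, and hence
\begin{equation}\label{eq:ab}
\begin{aligned}
\alpha&:=A_{1,2t}(u/2)=\frac{\sinh\theta}{\sinh 2t\theta},\\
\beta&:=A_{t,2t}(u/2)=\frac1{2\cosh t\theta}.
\end{aligned}
\end{equation}
As $\E u^\sigma=2\beta$, we recover the familiar mean duration
$\E\sigma=\lim_{\theta\to0}(1-2\beta)/(1-u)=t^2$.

\subsection{Peak total load}

As in~\cite{BCD}, the peak load $P$ is the largest number of pending nodes
when nodes are treated one at a time. By the bijection above, its law does
not depend on the order of treatment. Its computation goes back to de Bruijn,
Knuth and Rice~\cite{BKR}, and we include it to be self-contained.

Cut the path at its first visit to $h\ge1$. By~\eqref{eq:ruin}, the trees
with $P\ge h$ have generating function
\[
A_{1,h}T^h=\sum_{j\ge1}\bigl(T^{2jh-1}-T^{2jh+1}\bigr).
\]
By~\eqref{eq:ballot}, $f(n,1)=\frac1{2n}\binom{2\ell}{\ell}$ and
\[
f(n,2k-1)-f(n,2k+1)=\frac{4k^2-2\ell}{2\ell n}\binom{2\ell}{\ell+k}.
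\]
With $\rho(k)=\binom{2\ell}{\ell+k}/\binom{2\ell}{\ell}$, we obtain
\begin{equation}\label{eq:tail}
\Prob_n(P\ge h)=\sum_{j\ge1}\Bigl(\frac{4j^2h^2}{\ell}-2\Bigr)\rho(jh).
\end{equation}
Recall that a positive variable $Y$ has the \emph{Theta law} if
\[
\Prob(Y\ge x)=\sum_{j\ge1}(4j^2x^2-2)e^{-j^2x^2},\qquad x>0.
\]

\begin{theorem}\label{th:peak}
Under $\Prob_n$, as $n\to\infty$, $P/\sqrt{n/2}$ converges in distribution to
the Theta law, and $\E_nP\sim\sqrt{\pi n/2}$.
\end{theorem}

\begin{proof}
We have $\rho(k)=\prod_{i=1}^k\bigl(1-\frac{2i-1}{\ell+i}\bigr)$ for
$k\le\ell$, and $\rho(k)=0$ beyond. So $\rho(k)\le e^{-k^2/(2\ell)}$, and
$\rho(k)\to e^{-y^2}$ when $k/\sqrt\ell\to y$. Take
$h=\lceil x\sqrt\ell\,\rceil$ with $x>0$ in~\eqref{eq:tail}. The $j$th term
tends to $(4j^2x^2-2)e^{-j^2x^2}$, and its absolute value is at most
$Ce^{-j^2x^2/4}$ for an absolute constant $C$. This proves the limit law.

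It also bounds $\Prob_n(P\ge x\sqrt\ell)$ by the integrable function
$\min(1,C\sum_j e^{-j^2x^2/4})$, so $\E_nP/\sqrt\ell\to\E Y$. Integrating the
tail of $Y$ term by term over $[\delta,\infty)$ gives a Riemann sum:
\[
\E Y=\lim_{\delta\to0}\,2\delta\sum_{j\ge1}e^{-j^2\delta^2}=\sqrt\pi .
\qedhere
\]
\end{proof}

\subsection{Time complexity in the fully parallel model}

In this model, every live thread performs one step per unit of time and
spawning is free. Round $w$ ends at time $\sum_{v\preceq w}\sigma_v$, where
$v$ runs over the prefixes of $w$, including $\varnothing$ and $w$. The
running time is
\[
D=\max_w\sum_{v\preceq w}\sigma_v .
\]
Here and below, $w$ ranges over the rounds that take place.

To compare $D$ with $P$, we measure $P$ on the same tree by executing the
rounds one after another in depth-first order, $wa$ before $wb$. Let
$\lambda(w)$ be the number of letters $a$ in $w$. During round $w$, exactly
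$\lambda(w)$ rounds are waiting, with $t$ nodes each, and round $w$ itself
holds at most $2t$ nodes. Hence
\[
0\le P-t\max_w\lambda(w)\le 2t .
\]
Setting $S(w)=\sum_{v\preceq w}\sigma_v-2t^2\lambda(w)$, we deduce
\begin{equation}\label{eq:compare}
|D-2tP|\le 4t^2+\max_w|S(w)|.
\end{equation}
A round lasts $t^2$ steps on average, and half of the letters of a typical
word are $a$. Thus $S$ has no drift, which is what the following proof uses.

\begin{theorem}\label{th:time}
Fix $t\ge1$. In the fully parallel model, $\E_n|D-2tP|=o(\sqrt n)$.
Consequently, under $\Prob_n$, $D/(t\sqrt{2n})$ converges in distribution to
the Theta law, and $\E_nD\sim t\sqrt{2\pi n}$.
\end{theorem}

\begin{proof}
For real $s$ near $0$, put
\[
\varphi(s)=\E[e^{s\sigma}]\,\frac{1+e^{-2t^2s}}2 .
\]
Since $\E\sigma=t^2$, we have $\varphi(s)=1+O(s^2)$.

A word of length $d\ge1$ labels a round exactly when the initial round and
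the $d-1$ intermediate rounds all end at $2t$. Each intermediate round does
so with probability $1/2$, independently of its duration. Dropping the
condition on the initial round and summing over the $2^d$ words, we get
\begin{equation}\label{eq:moment}
\E\sum_{|w|=d}e^{sS(w)}\le 2\,\E[e^{s\sigma_\varnothing}]\,\varphi(s)^d ,
\end{equation}
which also holds for $d=0$.

Fix $\varepsilon>0$, and choose $s>0$ so small that these expectations are
finite and $\varphi(\pm s)<e^{\varepsilon s}$. Let
$Z=\max_w\bigl(|S(w)|-\varepsilon|w|\bigr)$. Then
\[
\E e^{sZ}\le\E\sum_w\bigl(e^{sS(w)}+e^{-sS(w)}\bigr)e^{-\varepsilon s|w|}
<\infty,
\]
because~\eqref{eq:moment} bounds the sum by a convergent geometric series.
Jensen's inequality and~\eqref{eq:size} give
\[
e^{s\E_nZ}\le\E_ne^{sZ}\le c^{-1}n^{3/2}\,\E e^{sZ},
\]
so $\E_nZ=O_\varepsilon(\log n)$. Every round $w$ satisfies $|w|\le D$, so
$\max_w|S(w)|\le Z+\varepsilon D$, and~\eqref{eq:compare} yields
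\[
\E_n|D-2tP|\le\varepsilon\,\E_nD+O_\varepsilon(\log n).
\]
Taking $\varepsilon=1/2$ and using Theorem~\ref{th:peak} shows that
$\E_nD=O(\sqrt n)$. Taking $\varepsilon$ arbitrarily small then proves the
first claim. The others follow from Theorem~\ref{th:peak}.
\end{proof}

Theorem~\ref{th:peak} and the cases $t=1,2$ of Theorem~\ref{th:time} are
Theorems 1 to 3 of~\cite{BCD}, with corrected normalizations. The expectation
$\sqrt{\pi n}$ is printed in all three statements there, whereas the three
means are asymptotically in the ratio $1:2:4$. For $t=1$, $D-1$ is the height
of the tree, and our mean $2\sqrt{\pi\ell}$ agrees with~\cite{FO}.

The order $\sqrt n$ persists with only $p=\lceil\sqrt n\,\rceil$ processors,
provided that none is idle while a thread waits. This is the usual argument
of Brent~\cite{Brent}. At most $n/p$ time units keep all processors busy.
Every other time unit advances all live threads, and so shortens the longest
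remaining chain of steps. The time therefore lies between $n/p$ and $n/p+D$,
and its mean is $\Theta(\sqrt n)$.

\subsection{Lifetime of the first thread}

Let $L$ be the number of steps of the first thread, and $R$ the total number
of nodes that it hands over. Its \emph{history} is the sequence of bits that
it draws before halting. Consider a history $\omega$ with $L=k$ and $R=r$. Its
unconditioned probability is $2^{-k}$. If it has $i$ ones, then
$r=1+i-(k-i)$; so $r\le k$, as the last bit is $0$, and
$r\equiv n-k\pmod 2$. A tree with this history is obtained by attaching
arbitrary trees at the $r$ nodes handed over. Thus, as $n\to\infty$,
\begin{equation}\label{eq:bias}
\Prob_n(\omega)=\frac{f(n-k,r)}{f(n,1)}\longrightarrow r\,2^{-k}.
\end{equation}
Indeed, the quotient of the two binomial coefficients given
by~\eqref{eq:ballot} is a product of $k$ factors, each tending to $1/2$. In
the limit, conditioning simply weights each history by $R$.

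\begin{theorem}\label{th:life}
Fix $t\ge1$. Under $\Prob_n$, the lifetime $L$ converges in distribution, and
with all its moments, to a variable $X$ such that, for $u=1/\cosh\theta$ and
$\theta>0$,
\begin{equation}\label{eq:pgf}
\E u^X=\frac{t\sinh\theta}{\sinh(t\theta)\,(2\cosh t\theta-1)^2}.
\end{equation}
In particular, $\E_nL\to(13t^2-1)/3$.
\end{theorem}

\begin{proof}
By~\eqref{eq:bias}, $\Prob_n(L=k)\to\E[R;\,L=k]$ for each $k$. This
convergence is dominated. Indeed, \eqref{eq:ballot} gives
$f(N,r)=O(r2^NN^{-3/2})$, and $n/(n-k)\le2k$ for $k<n$.
With~\eqref{eq:size}, we get $\Prob_n(\omega)=O(k^{5/2}2^{-k})$ uniformly in
$n$. For $k=n$ this bound follows from~\eqref{eq:size} alone. No history
contains $2t$ consecutive zeros, so
\[
\Prob_n(L=k)=O\bigl(k^{5/2}(1-4^{-t})^{\lfloor k/(2t)\rfloor}\bigr).
\]
The limits therefore form a probability distribution, all moments converge,
and $\E u^X=\E[Ru^L]$.

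For $j\ge1$, we have $R=tj$ exactly when the initial round ends at $2t$, the
next $j-1$ rounds of the first thread end at $2t$, and the following one ends
at $0$. By~\eqref{eq:ab} and reflection, $\E[u^L;\,R=tj]=\alpha\beta^j$.
Hence
\[
\E u^X=\sum_{j\ge1}tj\,\alpha\beta^j=\frac{t\alpha\beta}{(1-\beta)^2},
\]
which is~\eqref{eq:pgf}. As $\theta\to0$, this equals
$1-(13t^2-1)\theta^2/6+O(\theta^4)$, while $u=1-\theta^2/2+O(\theta^4)$. The
value of the mean follows.
\end{proof}

\subsubsection{Thresholds 1, 2 and 4}
Substitute in~\eqref{eq:pgf} the values $\cosh\theta=1/u$,
$\cosh2\theta=2/u^2-1$ and $\cosh4\theta=8/u^4-8/u^2+1$, and use
$\sinh2x=2\sinh x\cosh x$. For $t=1,2,4$ we find respectively
\begin{gather*}
\frac{u^2}{(2-u)^2},\qquad \frac{u^5}{(4-3u^2)^2},\\
\frac{u^{11}}{(2-u^2)(u^4-16u^2+16)^2},
\end{gather*}
with means $4$, $17$ and $69$. These are the limit laws of Theorems 4 to 6
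of~\cite{BCD}, since
\[
(u^2-2)(u^4-16u^2+16)=u^6-18u^4+48u^2-32 .
\]

\subsubsection{Exact means for thresholds 1 and 2}
It remains to recover the two formulas that~\cite{BCD} gives for finite $n$.

\begin{theorem}
For every odd $n$,
\[
\E_nL=
\begin{cases}
\dfrac{4n}{n+3}&\text{if }t=1,\\[2ex]
\dfrac{17n^2-8n+15}{n^2+8n+15}&\text{if }t=2.
\end{cases}
\]
\end{theorem}

\begin{proof}
Let $M_x(z)$ count the forests of $x$ trees, each weighted by the lifetime of
a thread started on its roots. Then $\E_nL=[z^n]M_1/f(n,1)$.

Let $t=1$. The first step contributes $T$. If its bit is $1$, one tree is
handed over and the thread starts afresh. So $M_1=T+zTM_1$. As $1-zT=z/T$, we
get $M_1=T^2/z$, and~\eqref{eq:ballot} gives
\[
\E_nL=\frac{f(n+1,2)}{f(n,1)}=\frac{4n}{n+3}.
\]

Let $t=2$. The first step gives $M_1=T+zM_2$. From load $2$, the thread
always makes two more steps. It then halts, or is back at $2$ (in two ways),
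or reaches $4$ and hands over two trees. So $M_2=2T^2+z^2(2+T^2)M_2$.
Squaring $T+1/T=1/z$ shows that $1-z^2(2+T^2)=z^2/T^2$. Therefore
$M_1=T+2T^4/z$, and
\[
\E_nL=1+\frac{2f(n+1,4)}{f(n,1)}=1+\frac{16n(n-1)}{(n+3)(n+5)},
\]
which is the stated value.
\end{proof}

\end{document}
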